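# The Approximability of Single Machine Scheduling under a Hard Budget on the Weighted Sum of Completion Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single machine scheduling under a hard budget on the weighted sum of job completion times. The goal is to minimize the sum, or the maximum, of the completion times weighted by a second set of weights. For both goals we locate the limit of polynomial time approximation in terms of the total processing time $P$. The ratio $P^\delta$ is attainable for every fixed $\delta>0$, and under the Exponential Time Hypothesis (ETH) no ratio $P^{o(1)}$ is. Both problems are NP-hard to approximate within $2^{|I|^{1-\delta}}$, where $|I|$ is the binary input length. Unless $\mathsf P=\mathsf{NP}$, this refutes the approximation scheme of Levin and Woeginger for the sum objective. For unary data, both problems have quasi-polynomial time approximation schemes. For the maximum objective we show that, under ETH, every constant ratio needs quasi-polynomial time even for unary data.

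## 1 Introduction

A single machine has to process $n$ jobs. Job $j$ comes with three positive integers: a length $p_j$ and two weights $w_j$ and $u_j$. A schedule is an ordering of the jobs, and $C_j$ denotes the time at which it completes job $j$. Given an integer budget $U$, a schedule is *feasible* if

$$\sum_{j=1}^n u_jC_j\le U. \tag{1}$$

We consider two objectives over the feasible schedules.

- Problem CWSCT of Levin & Woeginger [11] asks to minimize $\sum_j w_jC_j$.
- Problem CWMAX asks to minimize $\max_j w_jC_j$. If $w_j$ is proportional to $1/D_j$, this is the least factor by which deadlines $D_j$ must be stretched so that the budget can be met.

Smith's rule [16] minimizes the left side of (1) by sorting the jobs by non-increasing ratio $u_j/p_j$. Hence feasibility is easy to test. A $\rho$-approximation algorithm has to return a feasible schedule whose objective value is at most $\rho$ times the optimum OPT.

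We write $P=\sum_jp_j$ for the total processing time, $|I|$ for the binary length of the instance, and $N=\sum_j(p_j+w_j+u_j)$ for its unary size. Since $1\le C_j\le P$, every feasible schedule is a $P$-approximation.

**Our Results.** We show that in polynomial time one can take any fixed root of this trivial ratio, and that under ETH nothing more is possible. Section 2 proves the lower bounds in the following table, and Section 3 gives the algorithms. Here $\delta>0$ is fixed and sufficiently small, and $c>0$ is a constant that does not depend on $\delta$.

| Problem | Ratio | Sufficient time | Insufficient time under ETH |
|---|---|---|---|
| CWSCT and CWMAX, binary data | $P^\delta$ | $\lvert I\rvert^{O(1/\delta^3)}$ | $O(\lvert I\rvert^{c/\delta})$ |
| CWMAX, unary data | $N^\delta$ | $N^{O(1/\delta)}$ | $O(N^{c/\sqrt\delta})$ |
| CWMAX, unary data | any constant $\rho>1$ | $N^{O(\log N)}$ | $N^{o(\sqrt{\log N})}$ |

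Assuming only $\mathsf P\ne\mathsf{NP}$, neither problem has a polynomial time approximation with ratio $2^{|I|^{1-\delta}}$. This contradicts the polynomial time approximation scheme (PTAS) for CWSCT stated in [11]. Section 4 identifies a step of that proof which fails.

The last two rows show a sharp contrast. For unary data, a stretch of $1+\varepsilon$ in the deadlines can be achieved within budget in quasi-polynomial time. Under ETH, not even a stretch of $N^{o(1)}$ can be achieved in polynomial time. The algorithms in these two rows also apply to CWSCT, but the lower bounds do not. We leave open whether CWSCT has a PTAS for unary data.

All lower bounds come from one reduction. It reads the left side of (1) as a signed area. A few very long jobs form a rigid polygonal frame, and every other job is nearly indifferent between two vertices of the frame. The interactions among these jobs then compute the squared length of a sum of vectors.

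**Known Results.** Hard budgets are often harmless. Ravi & Goemans [13] obtain an approximation scheme for the constrained spanning tree problem by Lagrangian relaxation. Shmoys & Tardos [14] schedule unrelated machines within a cost budget and lose only a factor 2 in the makespan. Levin & Woeginger [11] prove that CWSCT is NP-hard, and that proof is not affected by our results. If the budget may be exceeded, constant factors are easy for CWSCT: Smith's rule for the weights $w_j/\mathrm{OPT}+u_j/U$ loses at most a factor 2 in each criterion.

Lenstra, Rinnooy Kan & Brucker [10] prove strong NP-hardness of minimizing $\sum_j u_jC_j$ under exact deadlines. Ambühl, Mastrolilli, Mutsanas & Svensson [3] prove NP-hardness under interval order precedence constraints, a case for which Sitters [15] gives a PTAS. The result of [3] is the closest relative of our reduction, since stretched deadlines force an interval order on the jobs. In our setting, however, this order is dictated by the job lengths and cannot be chosen freely.

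Quasi-polynomial approximation schemes that cannot be made polynomial under ETH are known elsewhere, for instance for free games (Aaronson, Impagliazzo & Moshkovitz [1]). Our encoding of satisfiability by vector sums is standard; compare Pătraşcu & Williams [12] and Bringmann, Dürr & Węgrzycki [4]. Viewing weighted completion times as areas goes back to Eastman, Even & Isaacs [5]. Our algorithms use geometric rounding as in [2], mean busy times as in [6], and a dynamic program in the style of Lawler & Moore [9].

## 2 Inapproximability

We reduce from the following problem, called Vector Sum. The input consists of $k$ lists $z_i(0),\dots,z_i(\nu)$ of vectors in $\mathbb Z^g$, where $\nu\ge1$ and all entries have absolute value at most $Z\ge 1$. The question is whether $\sum_{i=1}^k z_i(t_i)=0$ for some indices $t_1,\dots,t_k$.

Fix an integer $R\ge4$, which will govern the gap, and put

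$$B=Z\,R^k\,(k\nu R)^g. \tag{2}$$

A number is *moderate* if its absolute value is at most $B^{O(1)}$, with an absolute constant in the exponent. All numbers constructed below are rational, and all steps take time polynomial in $\nu$ and $\log B$.

Let $m=3k$ and $r=3g+2$. We multiply all vectors and the bound $Z$ by $2^r(R^2-1)$, while keeping $B$ unchanged. The new $Z$ is moderate, and every non-zero sum of vectors now has squared length at least 20.

**A function on a grid.** The grid has rows $a=1,\dots,r$ and columns $d=1,\dots,m$. Set $\theta_d=R^{-d}$. Set $H_a=2^{r-1-a}$ for $a<r$, and $H_r=\eta$ for a small $\eta\in(0,\frac12]$. Given functions $y_{a,d}$ and $h_d$ on $\{0,\dots,\nu\}$, define for $x\in\{0,\dots,\nu\}^m$

$$Q(x)=\sum_{a<a'}\ \sum_{d<d'}\bigl(H_a\theta_d-H_{a'}\theta_{d'}\bigr)\,y_{a,d}(x_d)\,y_{a',d'}(x_{d'}),\qquad \Phi(x)=Q(x)+\sum_d h_d(x_d).$$

The differences $y_{a,d}(i)-y_{a,d}(i-1)$ are the *increments* of row $a$. Let $S_a$ be the sum of all increments in rows $1,\dots,a$, with $S_0=0$.

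**Lemma 1.** *One can construct $\eta$, strictly increasing integer-valued functions $y_{a,d}$ with $y_{a,d}(0)=0$, and functions $h_d$ such that:*

1. *$1/\eta$ and all function values are moderate;*
2. *for $a<r$, every increment of row $a+1$ is at least $RS_a$;*
3. *$\min\Phi\le1$ if the Vector Sum instance has answer YES, and $\min\Phi\ge9$ otherwise.*

*Proof.* Adding constants to the functions $y_{a,d}$ changes $Q$ by a sum of functions of single coordinates, and these can be absorbed into the $h_d$. We may therefore ignore the requirement $y_{a,d}(0)=0$.

The columns $3i-2,\ 3i-1,\ 3i$ form *block* $i$. Write $\xi_d=x_d-\nu$ if $d$ is the middle column of its block, and $\xi_d=x_d$ otherwise. We call $x$ *consistent* if every block $i$ satisfies

$$(\xi_{3i-2},\xi_{3i-1},\xi_{3i})=(t_i,-t_i,t_i)$$

for some $t_i\in\{0,\dots,\nu\}$. The first $3g$ rows will encode the vectors, and the last two rows will enforce consistency.

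*The first $3g$ rows.* Coordinate $e$ of the vectors owns the triple of rows $3e-2,\ 3e-1,\ 3e$. Consider a block $i$ and an index $t$, and let $z$ be the $e$-th coordinate of $z_i(t)$. To the three rows of the triple we attach the targets

$$(F,G)=(0,z),\qquad (z,-z),\qquad(-z,0). \tag{3}$$

For a row $a$ with target $(F,G)$, let

$$\alpha(t)=\frac{R^{3i}G/H_a-F}{R^2-1},\qquad \alpha'(t)=F-\alpha(t).$$

By the initial scaling these are integers, and their absolute values are at most $R^mZ$. We define the functions of row $a$ in block $i$, each in terms of the variable $\xi$ of its own column:

$$y_{a,3i-2}=T_a\xi+\alpha(\xi),\qquad y_{a,3i-1}=(R+1)T_a\xi,\qquad y_{a,3i}=RT_a\xi+\alpha'(\xi).$$

Here $T_1=4R^mZ$, and $T_{a+1}=2RS_a$ for $1\le a<3g$. The increments of row $a$ lie between $T_a/2$ and $2RT_a$. This gives property 2 for these rows. It also gives $S_{a+1}\le5m\nu R^2S_a$, so $S_{3g}$ is moderate.

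Let $x$ be consistent. For any row $a$ and any block $i$, put

$$F_{a,i}=\sum_{d\text{ in block }i}y_{a,d}(x_d),\qquad G_{a,i}=\sum_{d\text{ in block }i}H_a\theta_d\,y_{a,d}(x_d).$$

For $a\le3g$ the multiples of $T_a$ cancel in both sums, because $1-(R+1)+R=0$ and $1-(R+1)/R+R/R^2=0$. By the choice of $\alpha$ and $\alpha'$, the pair $(F_{a,i},G_{a,i})$ is then exactly the target (3) for $t=t_i$.

Let $Q_0$ consist of the terms of $Q$ with $a\le 3g$. Two blocks $i<i'$ contribute

$$\sum_{a\le 3g}\ \sum_{a'>a}\bigl(G_{a,i}F_{a',i'}-F_{a,i}G_{a',i'}\bigr)$$

to $Q_0$. The targets of a triple add up to $(0,0)$, so the terms in which $a'$ lies beyond the triple of $a$ cancel. The three pairs of rows inside a triple contribute $zz'-zz'+zz'=zz'$, where $z$ and $z'$ are the corresponding coordinates of $z_i(t_i)$ and $z_{i'}(t_{i'})$. Hence

$$Q_0(x)=\sum_{i<i'}\langle z_i(t_i),z_{i'}(t_{i'})\rangle+\sum_i q_i(t_i),$$

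where $q_i(t_i)$ collects the terms with both columns in block $i$. For arbitrary $x$, define

$$\Phi_0(x)=Q_0(x)+\sum_i\Bigl(\tfrac12\|z_i(x_{3i-2})\|^2-q_i(x_{3i-2})\Bigr).$$

Whatever functions we put into the last two rows, we have

$$\Phi_0(x)=\tfrac12\Bigl\|\sum_i z_i(t_i)\Bigr\|^2\qquad\text{for consistent }x. \tag{4}$$

*The last two rows.* Give the three columns of every block the coefficients $\gamma_d=1,\ \nu+2,\ \nu+1$, in this order. The sum of $\gamma_d\xi_d$ over block $i$ equals

$$(\xi_{3i-2}+\xi_{3i-1})+(\nu+1)(\xi_{3i-1}+\xi_{3i}).$$

The first bracket has absolute value at most $\nu$. Hence the sum vanishes if and only if both brackets do. For a column $d$ in block $i$, define

$$y_{r-1,d}=T_{r-1}\,i\,R^d\,\gamma_d\xi_d,\qquad y_{r,d}=T_r\,\gamma_d\xi_d .$$

Write $Q=Q_0+Q_1-\eta Q_2$, where

$$Q_1=\sum_{d<d'}\theta_d\,y_{r-1,d}\,y_{r,d'},\qquad Q_2=\sum_{d<d'}\theta_{d'}\,y_{r-1,d}\,y_{r,d'} .$$

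If $d$ lies in block $i$ and $d<d'$, then $\gamma_d\xi_d\gamma_{d'}\xi_{d'}$ has coefficient $iT_{r-1}T_r$ in $Q_1$. Thus, up to functions of single coordinates, $Q_1$ equals

$$\Phi_1(x)=\tfrac12T_{r-1}T_r\sum_{i=1}^k\Bigl(\sum_{d\ge3i-2}\gamma_d\xi_d\Bigr)^2 .$$

This is zero for consistent $x$, and at least $\frac12T_{r-1}T_r$ for all other $x$.

Every term of $Q_0$ contains at most one factor from the last two rows. We can therefore compute a moderate integer $M$ such that $|\Phi_0(x)|\le MT_r$ for all $x$, all $T_r\ge T_{r-1}\ge1$ and all $\eta\in(0,\frac12]$. Now choose

$$T_{r-1}=\max\{2M+20,\ RS_{r-2}\},\qquad T_r=RS_{r-1}.$$

Then property 2 holds for all rows, and $\Phi_0+\Phi_1\ge10$ at every inconsistent $x$. Finally choose $\eta$, with $1/\eta$ moderate, such that $|\eta Q_2|\le1$ everywhere.

The function $\Phi=\Phi_0+\Phi_1-\eta Q_2$ differs from $Q$ by moderate functions of single coordinates. By (4) it has property 3. ∎

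**Items and locks.** We now pass to 0–1 variables. For every row $a\le r$, column $d$ and index $i\in\{1,\dots,\nu\}$, we create an *ordinary item* $j=(a,d,i)$ of length $p_j=y_{a,d}(i)-y_{a,d}(i-1)$. We also create an additional row of items $(r+1,d,i)$, called *locks*, which all have the same length $T$. The *slope* of an item $j=(a,d,i)$ is $s_j=-H_a\theta_d$, where $H_{r+1}=0$.

An ordered pair of items $j=(a,d,i)$ and $j'=(a',d',i')$ is *crossing* in two cases:

- $a<a'\le r$ and $d<d'$;
- $a<a'=r+1$ and $d=d'$.

In both cases $s_j<s_{j'}$. For a 0–1 vector $\lambda$ indexed by the items, let

$$\Gamma(\lambda)=\sum_{(j,j')\text{ crossing}}p_jp_{j'}(s_{j'}-s_j)\,\lambda_j\lambda_{j'} .$$

The purpose of the locks is to make all rows of a column agree on one value $x_d$.

**Lemma 2.** *One can construct a moderate integer $T\ge RS_r$ and moderate numbers $b_0$ and $b_j$ such that $\Psi(\lambda)=\Gamma(\lambda)+\sum_jb_j\lambda_j+b_0$ satisfies $\min\Psi=\min\Phi$.*

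*Proof.* For an ordinary item $j$, let $i_j$ be its index and let $\omega_j=-s_jp_j$. Note that $\omega_j\ge\omega:=\eta\theta_m$. Choose $T\ge RS_r$ with

$$T\omega\ge2H_1S_r^2+4\max_{d,x}|h_d(x)| .$$

In the rest of this proof, sums over $j$ range over the ordinary items of column $d$. Define

$$f_d(x)=\sum_j\omega_j\max\{0,\ x-i_j+\tfrac12\},\qquad \varphi_d=Tf_d+h_d .$$

For $1\le x<\nu$, the second difference of $f_d$ at $x$ is half the total $\omega_j$ of the items with $i_j\in\{x,x+1\}$. This is at least $\omega$. Hence $\varphi_d$ is convex on $\{0,\dots,\nu\}$.

We obtain $\Psi$ from $\Gamma$ by adding, for every column $d$, the two expressions

$$T\sum_j\omega_j\bigl(i_j-\tfrac12-\nu\bigr)\lambda_j\qquad\text{and}\qquad \varphi_d(0)+\sum_{i=1}^{\nu}\bigl(\varphi_d(i)-\varphi_d(i-1)\bigr)\bigl(1-\lambda_{(r+1,d,i)}\bigr).$$

Given $\lambda$, let $x_d$ be the number of locks in column $d$ whose variable is 0. By convexity the second expression is at least $\varphi_d(x_d)$. Equality holds if these locks are the first $x_d$ ones.

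The first expression, together with the terms of $\Gamma$ that involve a lock of column $d$, equals

$$T\sum_j\omega_j\bigl(i_j-\tfrac12-x_d\bigr)\lambda_j .$$

This is $-Tf_d(x_d)$ if $\lambda_j=1$ holds exactly for the items with $i_j\le x_d$. In every other case it is larger by at least $T\omega/2\ge H_1S_r^2$.

The remaining terms of $\Gamma$ are non-negative. If no ordinary item deviates from the pattern just described, they add up to $Q(x)$, and we have $Q(x)\le H_1S_r^2$. Thus $\Psi(\lambda)\ge\Phi(x)$ in all cases, and for every $x$ some $\lambda$ attains equality. ∎

**Early and late vertices.** Consider a sequence of vertices

$$Y_1,\dots,Y_{r+1},X_1,\dots,X_{m+1}.$$

An ordinary item $(a,d,i)$ has the *early vertex* $Y_a$ and the *late vertex* $X_d$. A lock of column $d$ has the early vertex $X_d$ and the late vertex $X_{d+1}$. A vector $\lambda$ places item $j$ at its early vertex if $\lambda_j=0$, and at its late vertex if $\lambda_j=1$.

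A pair $(j,j')$ with $s_j<s_{j'}$ is *inverted* if the vertex of $j$ strictly precedes the vertex of $j'$.

**Lemma 3.** *One can compute moderate numbers $c_0$ and $c_j$ such that for all $\lambda$*

$$\sum_{(j,j')\text{ inverted}}p_jp_{j'}(s_{j'}-s_j)=\Gamma(\lambda)+\sum_jc_j\lambda_j+c_0 .$$

*Proof.* A crossing pair $(j,j')$ is inverted unless $j$ is late and $j'$ is early. Its indicator is therefore $1-\lambda_j+\lambda_j\lambda_{j'}$. It remains to check that for any other two items $j=(a,d,i)$ and $j'=(a',d',i')$ of different slopes, inversion depends on at most one variable. Up to symmetry, there are four cases.

- If $a=a'\le r$ and $d<d'$, the items are inverted exactly when $j'$ is late.
- If $a<a'\le r$ and $d=d'$, they are inverted exactly when $j$ is early.
- If $a<a'\le r$ and $d>d'$, both vertices of $j'$ lie strictly between the two vertices of $j$. So only $\lambda_j$ matters.
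- Let $j$ be ordinary and let $j'$ be a lock. For $d'>d$ they are always inverted. For $d'<d$ they are inverted exactly when $j$ is early. ∎

**The jobs.** Let $S$ be the total length of all items, including the locks. Put

$$\mu=\frac{\eta}{2(m+1)S^2},\qquad K=H_1S^2+R^{m+1}\max_j|b_j-c_j|,\qquad \Lambda=\lceil 4K/\mu\rceil .$$

Then $\Lambda$ is moderate and $\Lambda\ge2S$. We embed the vertices into the plane:

$$Y_a=(S_{a-1},\ \Lambda H_a),\qquad X_d=(\Lambda R^d,\ \Lambda\mu d).$$

They form a path from left to right that first drops steeply and then rises along a very flat concave arc.

Every edge of this path becomes a *frame job*, whose pair $(p,u)$ is the edge vector. For the moment we allow arbitrary rational $u$-weights.

Every item $j$ also becomes a job, of length $p_j$. Let $\bar\sigma_j$ be the slope of the line through its early and late vertex, and let $\Delta_j\ge\Lambda$ be the horizontal distance between these two vertices. We set $u_j=\sigma_jp_j$, where

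$$\sigma_j=\bar\sigma_j+\frac{b_j-c_j}{p_j\Delta_j}.$$

An ordinary item has $\bar\sigma_j=(\mu d-H_a)/(R^d-S_{a-1}/\Lambda)$, which lies in $[-H_1,0)$. A lock has $\bar\sigma_j=\mu\theta_d/(R-1)$. In both cases $|\bar\sigma_j-s_j|\le\mu+H_1S/\Lambda$, and therefore

$$|\sigma_j-s_j|\le\mu+K/\Lambda\le 1/S^2. \tag{5}$$

Next we assign deadlines $D_j$.

- The frame job ending in $Y_{a+1}$ has deadline $2S_a$.
- The frame job ending in $X_d$ and the ordinary items of column $d$ have deadline $2\Lambda R^d$.
- The locks have deadline $2\Lambda R^{m+1}$.

Suppose that a schedule runs the frame jobs in the order of the path. Then every item *sits* at a vertex, namely the one reached by the frame jobs that precede it. Such a schedule is *admissible* if every item of row $a$ sits at $Y_a$ or later, and every ordinary item of column $d$ sits at $X_d$ or earlier. It is *regular* if every item sits at its early or its late vertex.

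**Lemma 4.** *Every regular schedule meets all deadlines. Every schedule with $C_j\le RD_j/4$ for all $j$ is admissible.*

*Proof.* In a regular schedule, only items of rows $1,\dots,a$ can precede the frame job ending in $Y_{a+1}$. So this job completes by time $2S_a$. The frame job ending in $X_d$, and every item sitting at $X_d$ or earlier, completes by time $\Lambda R^d+S\le2\Lambda R^d$.

Now let $C_j\le RD_j/4$ for all $j$. Then $j$ precedes every other job of length at least $RD_j/4$. If $j$ is the frame job ending in $Y_{a+1}$, this applies to the next frame job and to all items of row $a+1$, since they have length at least $RS_a$. If $j$ has deadline $2\Lambda R^d$ with $d\le m$, it applies to the frame job leaving $X_d$, which has length $\Lambda R^d(R-1)$. Together these relations say that the schedule is admissible. ∎

**Lemma 5.** *Among the admissible schedules, $\sum_ju_jC_j$ is minimized by a regular one. One can compute a number $A$ such that this minimum differs from $A+\min\Psi$ by at most $\frac12$.*

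*Proof.* Up to an additive constant that does not depend on the schedule,

$$\sum_ju_jC_j=\frac12\sum_{j\text{ before }j'}\bigl(p_ju_{j'}-p_{j'}u_j\bigr). \tag{6}$$

In admissible schedules, the pairs of frame jobs contribute a constant.

*Pairs of items.* If $j$ runs before $j'$, the pair contributes $\frac12p_jp_{j'}(\sigma_{j'}-\sigma_j)$. By (5), replacing every $\sigma_j$ by $s_j$ changes the total of these terms by at most $\frac12$. As all slopes $s_j$ lie in $[-H_1,0]$, the total varies by at most $H_1S^2$ between any two schedules.

*An item and the frame.* Let item $j$ sit at the vertex $V=(v_1,v_2)$. The terms of (6) are bilinear, so the pairs formed by $j$ and the frame jobs contribute $p_j(\sigma_jv_1-v_2)$ plus a constant. Let $\mathrm{depth}_j(V)$ be the vertical distance by which $V$ lies below the line through the two vertices of $j$. Let $v_1^0$ be the abscissa of the early vertex of $j$. Relative to the early vertex, the contribution at $V$ is

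$$p_j\,\mathrm{depth}_j(V)+(b_j-c_j)\,\frac{v_1-v_1^0}{\Delta_j}. \tag{7}$$

At the late vertex this equals $b_j-c_j$. We claim that every other vertex at which $j$ may sit in an admissible schedule has depth at least $\Lambda\mu/2$.

First let $j=(a,d,i)$ be ordinary. A vertex $Y_{a'}$ with $a'>a$ has depth at least $\Lambda\eta-H_1S\ge\Lambda\mu/2$. The line of $j$ is decreasing, so to the left of $X_d$ it stays above the height $\Lambda\mu d$. Hence every $X_{d'}$ with $d'<d$ has depth at least $\Lambda\mu$.

Next let $j$ be a lock of column $d$. At non-negative abscissae its line has height at least $\Lambda\mu\bigl(d-\frac1{R-1}\bigr)$, whereas $Y_{r+1},X_1,\dots,X_{d-1}$ have height at most $\Lambda\mu(d-1)$. Above a vertex $X_{d'}$ with $d'\ge d+2$, the line has height

$$\Lambda\mu\,\bigl(d+1+R+\dots+R^{d'-d-1}\bigr)\ge\Lambda\mu\,(d'+1).$$

This proves the claim.

Suppose that in an admissible schedule some item $j$ sits at neither of its two vertices. Moving it to its early vertex keeps the schedule admissible. By (7) and the bound for pairs of items, the move decreases (6) by at least

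$$\Lambda\mu/2-R^{m+1}|b_j-c_j|-H_1S^2\ \ge\ 2K-K\ >\ 0 .$$

So the minimum is attained by a regular schedule.

Now consider the regular schedules with a given placement $\lambda$, and replace $\sigma_j$ by $s_j$ in the terms for pairs of items. These terms are then minimized by sorting the items at each vertex by non-increasing slope. Their minimum is the constant $-\frac12\sum_{\{j,j'\}}p_jp_{j'}|s_j-s_{j'}|$ plus the sum in Lemma 3. The contributions (7) add $\sum_j(b_j-c_j)\lambda_j$. Altogether we obtain $\Psi(\lambda)$ plus an explicit constant, with an error of at most $\frac12$. ∎

**Lemma 6.** *In time polynomial in $\nu$ and $\log B$, one can construct $n=O(gk\nu)$ jobs with moderate positive integers $p_j,u_j,D_j$, and a moderate integer $U$, with the following properties. The number $n$ does not depend on $R$.*

- *If the Vector Sum instance has answer YES, some feasible schedule has $C_j\le D_j$ for all $j$.*
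- *If it has answer NO, every feasible schedule has $C_j>RD_j/4$ for some $j$.*

*Proof.* By Lemmas 1, 2 and 5, in the YES case some regular schedule has $\sum_ju_jC_j\le A+2$. In the NO case every admissible schedule has $\sum_ju_jC_j\ge A+8$.

The sum $\sum_jp_jC_j$ is the same for all schedules. So we may make all $u$-weights positive by adding the same moderate multiple of $p_j$ to every $u_j$, and shift $A$ accordingly. Then we replace $u_j$ by $\lceil nPu_j\rceil$. This multiplies the left side of (1) by $nP$ and adds an amount between $0$ and $nP$. The budget $U=\lfloor nP(A+5)\rfloor$ separates the two cases, and Lemma 4 completes the proof. ∎

**The lower bounds.** Let $D=\max_jD_j$ and $w_j=\lceil D/D_j\rceil$, so that $D\le w_jD_j\le2D$. In the YES case some feasible schedule has $w_jC_j\le2D$ for all $j$. In the NO case every feasible schedule has $w_jC_j>RD/4$ for some $j$. If there is no feasible schedule at all, Smith's rule detects this and the answer is NO. Consequently a $\rho$-approximation decides the Vector Sum instance, provided that

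$$R\ge8\rho\quad\text{for CWMAX},\qquad\qquad R\ge8n\rho\quad\text{for CWSCT}. \tag{8}$$

First take an instance $a_1,\dots,a_k$ of the NP-hard Partition problem, of binary length $\ell$. It is a Vector Sum instance with $g=\nu=1$, $z_i(0)=a_i$ and $z_i(1)=-a_i$. Given $\delta>0$, fix an integer $q>2/\delta$, and let $\rho=2^{\ell^q}$ and $R=8n\rho$. Then $n=O(\ell)$ and $\log B=O(\ell^{q+1})$, so $|I|=O(\ell^{q+2})$. For large $\ell$ we get $2^{|I|^{1-\delta}}\le\rho$. This proves our first theorem.

**Theorem 1.** *Unless $\mathsf P=\mathsf{NP}$, there is no $\delta>0$ for which CWSCT or CWMAX has a polynomial time approximation algorithm with ratio $2^{|I|^{1-\delta}}$.*

For the remaining bounds we use ETH together with the sparsification lemma [8]. They provide a constant $\tau>0$ such that no algorithm decides 3-SAT formulas with at most $s$ variables and at most $s$ clauses in time $O(2^{\tau s})$.

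Given such a formula, replace every clause with literals $l_1,l_2,l_3$ by the equation

$$l_1+l_2+l_3-e-e'-1=0,$$

where $e$ and $e'$ are new 0–1 variables. This gives at most $s$ equations in at most $3s$ variables. Every left side takes values in $[-3,2]$.

Let $k,g\le s$. Split the equations into $g$ groups of size at most $\lceil s/g\rceil$. In each group, add the left sides with the multipliers $1,4,4^2,\dots$. Such a sum vanishes only if all its terms do.

Next split the variables into $k$ groups of size $\lceil3s/k\rceil$, using dummy variables if necessary. For every assignment to group $i$, put the contribution of this assignment to the $g$ sums into list $i$. The constant terms are added to the vectors of the first list. The result is an equivalent Vector Sum instance with

$$\nu<2^{\lceil3s/k\rceil},\qquad \log Z=O(s/g). \tag{9}$$

Take $g=1$, $\rho=2^s$ and $R=8n\rho$. By (2) and (9) we have $\log_2P\le Cks$ for an absolute constant $C$. For small $\delta$, choose $k=\lfloor1/(C\delta)\rfloor\ge 1/(2C\delta)$. Then $P^\delta\le\rho$. For large $s$ we also have $|I|\le2^{4s/k}$, and hence $|I|^{c/\delta}\le2^{8Ccs}$. The reduction itself takes time $2^{O(s/k)}$. Both times are below $2^{\tau s}$ if $c<\tau/(8C)$ and $\delta$ is small enough. We have shown the following.

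**Theorem 2.** *Under ETH there is a constant $c>0$ such that, for all sufficiently small $\delta>0$, neither CWSCT nor CWMAX has a $P^\delta$-approximation algorithm with running time $O(|I|^{c/\delta})$. In particular, neither has a polynomial time $P^{o(1)}$-approximation algorithm.*

For CWMAX, condition (8) allows $R$ to be much smaller than $n$. We can then keep all numbers small by spreading the equations over many coordinates. Let $g\le s^{1/3}$ and $k=g^2$, and suppose that $\log R=O(s/g^3)$. Then (2) and (9) give

$$\log N=O\bigl(\log Z+g^2\log R+g\log(k\nu R)\bigr)=O(s/g). \tag{10}$$

First take $\rho=2^{\lceil s/g^3\rceil}$ and $R=8\rho$, so that $\log_2N\le Cs/g$ for an absolute constant $C$. For small $\delta$, choose $g=\lfloor(C\delta)^{-1/2}\rfloor$. Then

$$N^\delta\le2^{s/g^3}\le\rho\qquad\text{and}\qquad N^{c/\sqrt\delta}\le2^{2C^{3/2}cs}.$$

The reduction takes time $2^{O(s/g)}$, even if it writes its output in unary. For small $c$ and $\delta$, both times are below $2^{\tau s}$.

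Next let $\rho\ge1$ be a constant, and take $R=\lceil8\rho\rceil$ and $g=\lfloor s^{1/3}\rfloor$. Then (10) gives $\log N=O(s^{2/3})$, so that $N^{o(\sqrt{\log N})}=2^{o(s)}$. These two choices yield the next theorem.

**Theorem 3.** *Assume ETH, and consider CWMAX with unary data.*

1. *There is a constant $c>0$ such that, for all sufficiently small $\delta>0$, no $N^\delta$-approximation algorithm runs in time $O(N^{c/\sqrt\delta})$. In particular, there is no polynomial time $N^{o(1)}$-approximation algorithm.*
2. *No approximation algorithm with a constant ratio runs in time $N^{o(\sqrt{\log N})}$.*

## 3 The Approximation Algorithms

We treat both objectives together. Consider a feasible instance and a target ratio $\rho>1$. The running times depend on

$$L=1+\frac{\log P}{\log\rho},$$

which counts the time scales that differ by a factor $\rho$. We may assume $\rho\le P$, since otherwise any feasible schedule will do. We may also assume $L<n$, since otherwise we can try all $n!\le n^L\le P^L$ schedules.

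Choose a rational $\beta$ with $\rho^{1/9}\le\beta\le\rho^{1/8}$, and let $\kappa=\lceil2/(\beta-1)\rceil$. Then $1+1/\kappa\le\beta$ and $\kappa=O(1+1/\log\rho)=O(L)$.

Fix an optimal schedule $\pi^*$. Its *phase* $i$ consists of the jobs with $\beta^i\le C_j<\beta^{i+1}$, so there are $O(L)$ phases. Conversely, any assignment of jobs to phases defines a schedule: we run the phases in increasing order, and sort each phase by Smith's rule for the $u$-weights. This sorting does not increase the left side of (1).

**Guessing the cells.** Let $w_{\max}$ be the largest $w$-weight, and put

$$w_j'=\max\{w_j,\ w_{\max}/(\kappa P^2)\}.$$

Every schedule has objective value at least $w_{\max}$. Passing from $w$ to $w'$ adds at most $w_{\max}/\kappa$, so it increases this value by a factor of at most $\beta$.

Two jobs have the same *type* if they agree in $\lfloor\log_\beta p_j\rfloor$ and in $\lfloor\log_\beta w'_j\rfloor$. As $\kappa=O(P)$, there are $O(L^2)$ types. A *cell* is a pair consisting of a type and a phase. It is *sparse* if it contains fewer than $\kappa$ jobs in $\pi^*$, and *dense* otherwise. The jobs in dense cells are called *free*. For each type we list the free jobs by non-increasing $u_j/p_j$, with ties broken by index.

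**Lemma 7.** *There is an assignment of jobs to phases with the following properties.*

1. *Every sparse cell contains the same jobs as in $\pi^*$.*
2. *The phases are non-decreasing along each list of free jobs.*
3. *Every cell contains at most $\beta^2$ times as many jobs as in $\pi^*$.*
4. *The resulting schedule is feasible.*

*Proof.* We temporarily allow preemption. Let $\sigma(t)$ be the ratio $u_j/p_j$ of the job that runs at time $t$, and let $J=\int_0^Pt\,\sigma(t)\,dt$. A non-preemptive schedule satisfies

$$J=\sum_ju_jC_j-\tfrac12\sum_ju_jp_j .$$

For each type, take the set of times during which $\pi^*$ processes its free jobs, and refill this set with the same jobs in list order. Larger ratios now come first, so $J$ does not increase. Cut the jobs into pieces at all interruptions and phase boundaries, and label each piece with the phase in which it lies.

Consider a dense cell that had $q\ge\kappa$ jobs. Of the jobs that now have a piece in this cell, all but at most two lie in it completely. Lengths within a type differ by a factor of at most $\beta$. So the number of these jobs is at most $\beta q+2\le(2\beta-1)q\le\beta^2q$.

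Now we remove the preemptions. Take two successive pieces of one job, with lengths $\ell_1,\ell_2$ and ratio $\sigma$. Let the work between them have length $\ell$ and average ratio $\sigma'$. Moving the first piece behind this work changes $J$ by $\ell_1\ell(\sigma-\sigma')$. Moving the second piece in front of it changes $J$ by $-\ell_2\ell(\sigma-\sigma')$. One of these two moves does not increase $J$. We perform it, and give the merged piece the label of the piece that was not moved.

No other piece is split, and the labels remain non-decreasing along the schedule. After finitely many steps we reach a feasible non-preemptive schedule, in which every job carries the label of one of its original pieces. These labels have properties 1–3. Sorting each phase preserves feasibility, which gives property 4. ∎

An assignment with properties 1 and 2 is determined by the job sets of the sparse cells and the numbers of jobs in the dense cells. There are $O(L^3)$ cells. So we can enumerate all $n^{O(\kappa L^3)}$ possibilities and return the best feasible schedule found.

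To bound its value, consider the assignment of Lemma 7. The total length of every cell grows by a factor of at most $\beta^3$. Hence phase $i$ now ends by time $\beta^{i+4}$, whereas its jobs in $\pi^*$ complete no earlier than $\beta^i$. Each new term $w'_jC_j$ of a cell is therefore at most $\beta^5$ times each old term of that cell. The number of terms grows by a factor of at most $\beta^2$. Including the change of weights, both objectives are at most $\beta^8\,\mathrm{OPT}\le\rho\,\mathrm{OPT}$.

**Guessing the phase lengths.** For small $P$ there is a faster method. We guess the total length of every phase of $\pi^*$. There are $P^{O(L)}$ possibilities, and we only keep those in which each phase $i$ ends by time $\beta^{i+1}$. Let $\zeta=w_{\max}/(\kappa n)$. Putting job $j$ into phase $i$ incurs the integer *charge* $\lceil w_j\beta^{i+1}/\zeta\rceil$, which is at most $P^{O(1)}$.

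A dynamic program assigns the jobs to the phases in Smith order. A state records the current load of every phase, and the sum of the charges so far (for CWMAX, their maximum). The loads and the guessed lengths determine the exact completion time of the next job in each phase. So we can store the least value of $\sum u_jC_j$ for each of the $P^{O(L)}$ states.

Among the final states that have the guessed loads and satisfy (1), we take one of least charge. For the correct guess, its schedule has objective value at most $\beta\,\mathrm{OPT}+n\zeta\le\beta^2\,\mathrm{OPT}$. Together the two algorithms give the following result.

**Theorem 4.** *Let $\rho>1$, $L=1+\log P/\log\rho$ and $\kappa=1+1/\log\rho$. Both CWSCT and CWMAX have a $\rho$-approximation algorithm with running time*

$$\min\bigl\{n^{O(\kappa L^3)},\ P^{O(L)}\bigr\}\cdot|I|^{O(1)} .$$

*In particular, for fixed $\delta,\varepsilon\in(0,1)$, the ratio $P^\delta$ is attained in time $|I|^{O(1/\delta^3)}$ and also in time $P^{O(1/\delta)}|I|^{O(1)}$. The ratio $1+\varepsilon$ is attained in time $P^{O((\log P)/\varepsilon)}|I|^{O(1)}$.*

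## 4 A Word about Critical Pairs

We explain where the approximation scheme of [11] breaks down, using the numbering of its conference version. There a pair of jobs $(i,j)$ is called *critical* if $w_ip_j-w_jp_i\ge\varepsilon\,\mathrm{OPT}$, and *active* in a schedule that runs $j$ before $i$. The scheme guesses the few critical pairs that are active in an optimal schedule. It fixes the order of their jobs as a chain, and solves a Lagrangian relaxation by Horn's algorithm [7].

Lemma 4 of [11] then asserts that a swap between Lagrangian optima costs at most $2\varepsilon\,\mathrm{OPT}$. However, nothing prevents a Lagrangian optimum from activating a critical pair that is inactive in the optimal schedule.

Three jobs show that this can happen. For a large integer $M$, let

$$p=(1,\ M,\ M),\qquad w=(M^2,\ M+1,\ M),\qquad u=(1,\ M^4,\ M^4+1),$$

and let $U$ be the value of $\sum_ju_jC_j$ for the order $(1,3,2)$. The order $(1,2,3)$ is infeasible, and every order that does not start with job 1 costs more than $M^3$. So $(1,3,2)$ is optimal, and $\mathrm{OPT}=(2M+1)^2$. The only critical pairs are $(1,2)$ and $(1,3)$. Neither is active in the optimal schedule, so the correct guess is the empty chain.

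Under the Lagrangian weights $w_j+\lambda u_j$, job 2 precedes job 3 for all $\lambda<1$. The optimal multiplier is

$$\lambda^*=\frac{M^2-1-1/M}{M^3-1}<1 .$$

At $\lambda^*$ the optimal orders are the infeasible $(1,2,3)$ and the feasible $(2,1,3)$. The swap between them costs $M^3-M-1$, which is an unbounded multiple of OPT.

A natural repair would be to impose all inactive critical pairs as precedence constraints. These constraints no longer form a chain, and Section 2 shows that constraints of this kind can encode Vector Sum. By Theorem 1, no repair runs in polynomial time unless $\mathsf P=\mathsf{NP}$.
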